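# A logarithmic bias of the unbiased matrix product state measure at fixed density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fubini–Study measure on matrix product states resolves the identity. We determine how far this property survives when the mean particle number is fixed. We consider open qubit chains of length tending to infinity, at bond dimension $D$ and density $p\le 1/2$, with no symmetry imposed on the tensors. We prove that neighboring sites are jointly occupied with probability $p^2g$, where $g=\frac35\log\min(D,1/p)+O(1)$ uniformly in $D$ and $p$. The maximally mixed state of the same density has $g=1$, as does the ensemble of product states. We also prove that $g\ge 1+c(1-2p)^2$ for every $D\ge2$, with an absolute constant $c>0$. The coefficient $3/5$ is the density at zero of the rescaled entanglement spectrum, which we show converges to $\frac35\sqrt{1-2x/5}$ when $D\to\infty$ and $p\to0$ at any relative rate.

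---

*Introduction*—Matrix product states (MPS) are the standard variational description of quantum chains. The time-dependent variational principle (TDVP) turns their manifold into a classical phase space [1], and the resulting mechanics has been used to study quantum thermalization at modest bond dimension [2,3]. Statistical mechanics on this phase space starts from its volume element. Leontica and Green [4] computed this Fubini–Study measure and showed that it differs from the sequentially generated ensemble [5]. They also proved that it resolves the identity, so that a uniformly random MPS averages to the maximally mixed state.

In applications some quantity is conserved, and the average runs over a shell of the manifold. The simplest example is particle number. One would like the resolution of identity to hold shell by shell: the average over MPS of mean density $p$ should agree locally with the maximally mixed state of density $p$. This is true for product states. One might expect any error at larger bond dimension $D$ to disappear as $D\to\infty$.

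We find the size of the error for long qubit chains. It is bounded away from zero, uniformly in $D\ge2$, at every density other than half filling. At low density the relative error in the pair correlation is $\frac35\log D$, up to a bounded term, until $D$ reaches the interparticle distance. In this regime a large bond dimension does worse than a small one.

Errors in the long-time behavior of TDVP were observed numerically in Refs. [6,7]. In the full Hilbert space, random states with a fixed expectation value are known not to reproduce Gibbs statistics in general [8,9], but those arguments do not apply under a rank constraint. For the Fubini–Study measure without a density constraint, Ref. [4] gives a transfer operator and an approximate entanglement spectrum, and Rosana and Schmidt [10] give an exact recursion for the total volume. We start from the same transfer operator and obtain estimates that are uniform in $D$.

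*Matrix product states*—Consider $N$ qubits with open boundaries, and the manifold of states with Schmidt ranks $D_i=\min(2^i,D,2^{N-i})$. In left-canonical form, site $i$ carries an isometry $A^{[i]}$ made of two $D_{i-1}\times D_i$ blocks $A^{[i]}_0,A^{[i]}_1$. The right environments obey
$$\Gamma_{i-1}=\sum_{s=0,1}A^{[i]}_s\Gamma_iA_s^{[i]\dagger}.\tag{1}$$
We normalize them by $\operatorname{Tr}\Gamma_i=D^2$, so their eigenvalues $\lambda_a$ are $D^2$ times the squared Schmidt coefficients. With $dA$ the Haar measure on isometries, the Fubini–Study measure is [4,10]
$$d\mu_{FS}\propto\prod_i dA^{[i]}\,(\det\Gamma_i)^{2D_{i-1}-D_i}.\tag{2}$$

*Measure at fixed density*—Let $n_i=|1\rangle\langle1|_i$ and $Q=\sum_in_i$. Define $\mu_p$ as $\mu_{FS}$ conditioned on
$$|\langle Q\rangle-pN|\le N^{2/3}.$$
By particle–hole symmetry it suffices to take $p\le1/2$. In the maximally mixed state of density $p$, the correlation $\langle n_in_{i+1}\rangle$ tends to $p^2$. Our main result gives the corresponding value under $\mu_p$.

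**Theorem.** *Fix $D\ge1$ and $0<p\le1/2$, and let $N\to\infty$. Under $\mu_p$, the average $N^{-1}\sum_i\langle n_in_{i+1}\rangle$ converges to a constant $p^2g_D(p)$, and any fixed deviation has probability exponentially small in $N$. The empirical distribution of the $\lambda_a/D$, pooled over all bonds, converges weakly in probability to a law $\nu_{D,p}$.*

*There are absolute constants $c,C>0$ such that, with $m=\min(D,1/p)$,*
$$\Big|g_D(p)-\tfrac35\log m\Big|\le C,\tag{3}$$
$$\sup_{x\ge0}\Big|\nu_{D,p}([0,x])-1+\big(1-\tfrac{2x}{5}\big)_+^{3/2}\Big|\le \frac{C}{\sqrt m},\tag{4}$$
$$g_D(p)\ge1+c\,(1-2p)^2\qquad\text{if }D\ge2.\tag{5}$$
*If $D=1$ or $p=1/2$, then $g_D(p)=1$.*

*Properties*—We describe the mechanism here and give the proofs in the Supplementary Material. The shell is locally equivalent to the tilted measure $e^{-bD^2\langle Q\rangle}d\mu_{FS}$ for a suitable $b\ge0$. Given the environment at a bond, let $F_a$ be the expected part of the weight $\lambda_a$ carried by configurations with a particle just left of the cut. The two sides of the cut are conditionally independent mirror images, which gives
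$$g=\frac{1}{p^2D^2}\,\mathbb E\sum_a\frac{F_a^2}{\lambda_a}=1+\frac{1}{p^2D^2}\,\mathbb E\sum_a\frac{(F_a-p\lambda_a)^2}{\lambda_a}.\tag{6}$$
The correct value $g=1$ therefore requires all Schmidt vectors to have the same density.

At low density, equipartition instead gives them the same absolute weight $F_a\approx pD$, as long as $\lambda_a\gtrsim pD$. Then $g$ is close to a truncated sum of the $1/\lambda_a$. The eigenvalues behave as $D$ free fermions pressed against a wall at zero by a linear potential. They fill the interval $[0,5D/2]$, with density $3/5$ at the wall. The sum is cut off at the level spacing or at $pD$, whichever is larger, and this produces Eq. (3).

Equation (5) needs a different argument, because there is no small parameter. After a Fourier transform in the environment, the condition $F_a\approx p\lambda_a$ makes an analytic function small at the momenta of the fermions. The exclusion principle spreads these momenta out. In the limit the function must vanish identically, which is incompatible with a nonzero density.

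*Discussion*—The resolution of identity extends to fixed density, even at the level of two neighboring sites, only if $D=1$ or $p=1/2$. The theorem also applies to variational dynamics. The fixed-rank TDVP flow preserves $\mu_{FS}$, and it preserves $\langle Q\rangle$ when the Hamiltonian commutes with $Q$. At any given time, only an exponentially small fraction of the shell is therefore carried to states whose pair correlation differs appreciably from $p^2g_D(p)$.

The length is sent to infinity first, so we say nothing about bond dimensions that grow with $N$. Block-sparse MPS with an exact particle number form a different manifold and are not covered. The constant in Eq. (5) comes from a compactness argument and is not explicit. It would be interesting to find the bounded term in Eq. (3), and to learn whether an exact symmetry removes the logarithm.

---

# Supplementary Material

For $D=1$ the sites are independent under the tilted measure, and the equivalence of ensembles below gives $g=1$ and $\nu=\delta_1$. We assume $D\ge2$ from now on. Scalar functions of a Hermitian matrix are always conjugation invariant, and $\Delta$ is the Vandermonde determinant. Constants $c,C$ are absolute unless stated otherwise. We use four known facts.

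**Fermions** [11]. Let $\hat f(H)\propto\int f(\Gamma)e^{-i\operatorname{Tr}H\Gamma}d\Gamma$ be the unitary Fourier transform. Then $\Delta\hat f$ is proportional to the Fourier transform of $\Delta f$ on $\mathbb R^D$. A unit vector $f$ is thus a state of $D$ fermions. Their positions are the eigenvalues of $\Gamma$, and their momenta are the eigenvalues $h_a$ of $H$. The one-particle density matrix of any fermionic state satisfies $0\le\gamma\le1$.

**Hives** [12,13]. Let $Z,X$ have ordered simple spectra $\alpha,\beta$, and let $U$ be Haar distributed. The spectrum $\lambda$ of $Z+UXU^\dagger$ has density $c_D\Delta(\lambda)J(\alpha,\beta,\lambda)/(\Delta(\alpha)\Delta(\beta))$. Here $J$ is the volume of the fiber over $(\alpha,\beta,\lambda)$ of a fixed convex cone under a linear map. By Prékopa's theorem, marginals of log-concave functions are log-concave.

**Segal's inequality** [14]. If $P,V\ge0$ are self-adjoint and $P+V$ is essentially self-adjoint, then $\|e^{-V/2}e^{-P}e^{-V/2}\|\ge e^{-\inf\operatorname{spec}(P+V)}$.

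**Airy zeros** [15]. The Dirichlet eigenvalues $a_j$ of $-\partial_x^2+x$ on the half-line are the negatives of the zeros of $\operatorname{Ai}$. They satisfy $\frac2{3\pi}a_j^{3/2}=j+O(1)$.

## I. Transfer operator at fixed density

Under $e^{-bD^2\langle Q\rangle}d\mu_{FS}$, a bulk site acts through
$$Tf(\Gamma)\propto(\det\Gamma)^D\int dA\;e^{-b\operatorname{Tr}A_1\Gamma A_1^\dagger}f(\Gamma'),\qquad\Gamma'=\sum_sA_s\Gamma A_s^\dagger.\tag{7}$$
Since $\operatorname{Tr}\Gamma'=\operatorname{Tr}\Gamma$, this is a direct integral of operators $T_\tau$ on $L^2(\Omega_\tau)$, where $\Omega_\tau=\{\Gamma\ge0:\operatorname{Tr}\Gamma=\tau\}$ carries Lebesgue measure. The physical value is $\tau=D^2$.

Put $M_s=A_s\Gamma^{1/2}$, $X_s=M_s^\dagger M_s$ and $Y_s=M_sM_s^\dagger$. This substitution turns $(\det\Gamma)^Dd\Gamma\,dA$ into Lebesgue measure, so
$$\langle f,Tf'\rangle\propto\int\overline{f(X_0+X_1)}\,f'(Y_0+Y_1)\,e^{-b\operatorname{Tr}X_1}dM_0\,dM_1.\tag{8}$$
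The map $M_s\mapsto M_s^\dagger$ shows that $T$ is symmetric. By polar decomposition, Lebesgue measure on $M_s$ induces Lebesgue measure on $X_s\ge0$, and $Y_s$ is a Haar conjugate of $X_s$. For $b>0$ we can therefore normalize $T$ by
$$Tf(\Gamma)=\mathbb E_{X,U}\big[1_{X\le\Gamma}\,f(\Gamma-X+UXU^\dagger)\big],\tag{9}$$
where $U$ is Haar distributed and $X\ge0$ has the Wishart density proportional to $e^{-b\operatorname{Tr}X}$. Equivalently,
$$\langle f,Tf\rangle=\mathbb E_X\int_{Z\ge0}\big|\mathbb E_Uf(Z+UXU^\dagger)\big|^2dZ.\tag{10}$$

Dropping the constraint $Z\ge0$ leaves convolution with the law of $MM^\dagger-M^\dagger M$, for a Gaussian matrix $M$. Its characteristic function is $\prod_{a,a'}(1-i(h_a-h_{a'})/b)^{-1}$, a weight familiar from Ref. [16]. On each hyperplane of fixed trace we obtain the operator inequality
$$0\le T\le e^{-W},\qquad W(H)=\sum_{a<a'}\log\Big(1+\frac{(h_a-h_{a'})^2}{b^2}\Big).\tag{11}$$
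Let $\bar h$ be the mean of the $h_a$. Applying $\prod(1+z_{a'})\ge1+\sum z_{a'}$ for each fixed $a$ gives
$$W\ge\frac D2\log(1+S),\qquad S=b^{-2}\sum_a(h_a-\bar h)^2.\tag{12}$$

### Leading eigenfunction

By Eqs. (9) and (12), a high power of $T_\tau$ is dominated pointwise by convolution with an $L^2$ function. That power is Hilbert–Schmidt and maps $L^2$ boundedly into $L^\infty$. It maps into $C(\Omega_\tau)$, because Eq. (7) preserves continuity. The same holds at $b=0$, since the weights in Eq. (7) for different $b$ are comparable.

Suppose a nonnegative leading eigenfunction vanishes at some $\Gamma>0$. By Eq. (7) it vanishes at every successor $\Gamma'$. Finitely many steps $\Gamma\mapsto\frac12(\Gamma+U\Gamma U^\dagger)$ lead from any $\Gamma$ to a multiple of the identity: use diagonal sign matrices in a basis where $\Gamma$ has constant diagonal. Steps can be reversed by $M_s\mapsto M_s^\dagger$, so the eigenfunction vanishes identically.

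The positive and negative parts of a real leading eigenfunction lie in the leading eigenspace, so one of them must vanish. The leading eigenvalue is therefore simple. We denote it by $e^{-L(\tau)}$ and its unit eigenfunction by $\psi_\tau$. This function is continuous, positive in the interior, and analytic in $b$ as an element of $C(\Omega_\tau)$. We write $L$ and $\psi$ when $\tau=D^2$.

### Equivalence of ensembles

The normalized powers of $T_\tau$ converge exponentially fast on $C(\Omega_\tau)$ to the projection onto $\psi_\tau$. The left end of the chain supplies a nonzero nonnegative function, and the right end supplies a nonzero measure on positive definite matrices. Both have positive overlap with $\psi$.

The bulk therefore converges to a stationary Markov chain with exponentially decaying correlations. Its expectation is denoted by $\mathbb E$. The environment has density $\psi^2$, and the pair $(M_0,M_1)$ has density proportional to
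$$\psi(X_0+X_1)\,\psi(Y_0+Y_1)\,e^{-b\operatorname{Tr}X_1}\tag{13}$$
on the sphere $\operatorname{Tr}(X_0+X_1)=D^2$.

The density $p(b)=D^{-2}\,\mathbb E\operatorname{Tr}X_1$ is analytic, with $p'(b)=-D^2\lim_N\operatorname{Var}\langle Q\rangle/N\le0$. At $b=0$, invariance under single spin flips gives $p(0)=1/2$ and $p'(0)=-D^2\operatorname{Var}\langle n_i\rangle<0$. Lemma 1 below gives $p(b)<1/b$. Each $p\in(0,1/2]$ thus corresponds to a unique $b\ge0$.

For that $b$, the variable $\langle Q\rangle$ has mean $pN+O_{D,p}(1)$ and variance $O_{D,p}(N)$. The shell has tilted probability tending to one, so $\mu_p$ has density at most $e^{o(N)}$ with respect to the tilted measure.

Now take any continuous gauge-invariant function of the tensors and environments at two adjacent sites. The moment generating function of its sum over even translates is governed by an analytic perturbation of $T^2$, and likewise for odd translates. The leading eigenvalue is differentiable, so Chernoff's bound gives exponential concentration of the spatial average at its stationary mean. This survives the factor $e^{o(N)}$ and proves the convergence statements of the theorem.

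### Pair correlation

Let $F(\Gamma)=\mathbb E[X_1\mid X_0+X_1=\Gamma]$. It is equivariant under conjugation, so it commutes with $\Gamma$. Its eigenvalues satisfy $0\le F_a\le\lambda_a$ and $\mathbb E\sum_aF_a=pD^2$. Contracting the MPS gives
$$\langle n_in_{i+1}\rangle=D^{-2}\operatorname{Tr}\big[\Gamma_i^{-1/2}X_1^{[i]}\Gamma_i^{-1/2}Y_1^{[i+1]}\big].$$
Given $\Gamma_i$, the matrices $X_1^{[i]}$ and $Y_1^{[i+1]}$ are independent. Both have mean $F(\Gamma_i)$, because Eq. (13) is invariant under $M_s\mapsto M_s^\dagger$. This proves Eq. (6). At $p=1/2$, symmetry gives $F=\Gamma/2$ and hence $g=1$.

## II. Bounds on the leading eigenvalue

Let $b>0$, and set
$$k=\frac{3\pi}5,\qquad y_a=\frac{bF_a}D,\qquad I(y)=y-1-\log y.$$
We write $\hat{\mathbb E}$ for averages over momenta, here with weight $|\hat\psi|^2$.

**Lemma 1.** *The function $L(\tau)$ is convex, and $\kappa:=-L'(D^2)=1-bp$ is positive. Moreover,*
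$$\hat{\mathbb E}\,e^{W}\le e^{L},\tag{14}$$
$$\mathbb E\sum_aI(y_a)\le L/D,\tag{15}$$
$$L(tD^2)\le\frac{k^2}5\,\frac{D^2+CD}{(bt-1)^2}\qquad\text{for }bt>1.\tag{16}$$

*Proof.* Equation (11) gives $e^{-L}|\psi\rangle\langle\psi|\le e^{-W}$. Test this on the vector $f=\min(e^W,n)\psi$ to get
$$e^{-L}\langle\psi,f\rangle^2\le\langle f,e^{-W}f\rangle\le\langle\psi,f\rangle.$$
Letting $n\to\infty$ proves Eq. (14). In particular $0<\hat{\mathbb E}W\le L$, and the same argument gives $L(\tau)>0$ for all $\tau$.

Given $\Gamma$, the stationary law of $(X_1,U)$ has density $1_{X\le\Gamma}\,e^L\psi(\Gamma')/\psi(\Gamma)$ relative to the reference law in Eq. (9). The spectra of $\Gamma$ and $\Gamma'$ have the same distribution, so the mean relative entropy is $L$. Under the reference law, the diagonal entries of $X$ in the eigenbasis of $\Gamma$ are independent Gamma variables of shape $D$ and rate $b$. The variational formula bounds the relative entropy below by
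$$\sup_{t_a<b}\sum_a\big[t_aF_a+D\log(1-t_a/b)\big]=D\sum_aI(y_a).$$
This proves Eq. (15).

Insert the hive formula into Eq. (10). The factors $\Delta(\alpha)^2\Delta(\beta)^2$ cancel against the eigenvalue Jacobians. Acting on $\Delta f$, the operator $T_\tau$ has kernel
$$\text{const}\cdot\int_{\alpha,\beta\ge0,\ \sum\alpha_a+\sum\beta_a=\tau}J(\alpha,\beta,\lambda)\,J(\alpha,\beta,\lambda')\,e^{-b\sum\beta_a},$$
with a constant independent of $\tau$. Thus $\langle\Delta^{-1},T_\tau^n\Delta^{-1}\rangle$ integrates the exponential of a linear function over the slice at height $\tau$ of a convex cone. It is log-concave in $\tau$. Taking $n$th roots and letting $n\to\infty$ shows that $L(\tau)$ is convex.

By scaling, $L$ depends only on $b\tau$. The Wishart normalization is proportional to $b^{D^2}$, so first-order perturbation theory gives $-\partial_bL=D^2/b-pD^2$. Hence $\kappa=1-bp$.

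For Eq. (16), fix $\mu>0$. Let $P_\mu$ multiply by $1_{\Gamma\ge0}\,e^{-\mu\operatorname{Tr}\Gamma/2}$, and let $B_\mu f(\Gamma)=\mathbb E_X[e^{-\mu\operatorname{Tr}X/2}f(\Gamma-X)]$. Jensen's inequality in Eq. (10) gives $T\ge B_0P_0B_0^\dagger$. Since $P_\mu B_0P_0=B_\mu P_\mu$,
$$\sup_\tau e^{-\mu\tau-L(\tau)}=\|P_\mu TP_\mu\|\ge\|B_\mu P_\mu\|^2.$$
The Fourier multiplier of $B_\mu^\dagger B_\mu$ is
$$\prod_a\Big[\Big(1+\frac{\mu}{2b}\Big)^2+\frac{h_a^2}{b^2}\Big]^{-D}\ge\exp\Big(-\frac{\mu D^2}b-\frac D{b^2}\operatorname{Tr}H^2\Big).$$

Apply Segal's inequality with the potential $\mu\operatorname{Tr}\Gamma$ on the positive cone and a constant tending to infinity outside it. The ground energy is at most that of $D$ free fermions on the half-line with Hamiltonian $Db^{-2}h^2+\mu x$ and a Dirichlet wall. With $\mathcal A=\sum_{j\le D}a_j$, we obtain
$$\inf_\tau\,[L(\tau)+\mu\tau]\le\mu D^2/b+(D/b^2)^{1/3}\mu^{2/3}\mathcal A.\tag{17}$$

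Letting $\mu\to0$ shows that $\inf L=0$. The function $L$ is convex and positive, and it diverges as $\tau\to0$ by Eq. (9). Therefore $L'<0$ everywhere. Take $\mu=-L'(\tau)$ in Eq. (17), so that the infimum is attained at $\tau$. Maximizing the resulting bound over $\mu$ gives, for $b\tau>D^2$,
$$L(\tau)\le\frac{4D\mathcal A^3}{27(b\tau-D^2)^2}.$$
The Airy asymptotics give $\frac4{27}\mathcal A^3=\frac{k^2}5D^5(1+O(1/D))$, which proves Eq. (16). ∎

## III. Entanglement spectrum at low density

Let $b\ge b_0$, where $b_0$ is a large absolute constant, and put
$$\mathcal E=1+D/b,\qquad\ell=5D/2.$$
Lemma 1 gives
$$b^2L/D\le k^2D/5+C\mathcal E,\qquad L\le CD^2/b^2.\tag{18}$$

To use the fermion picture we must let the trace fluctuate. Fix a smooth nonzero function $\zeta$ supported in $[0,1]$, and define the unit vector
$$\Phi(\Gamma+\omega\mathbb 1)\propto\zeta(\omega)\psi(\Gamma),\qquad\operatorname{Tr}\Gamma=D^2.\tag{19}$$
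Its fermions have positions $x_a=\lambda_a+\omega\ge0$, with $\sum x_a\le D^2+D$. The momentum differences keep their distribution, and $\operatorname{Tr}H$ has a fourth moment bounded by an absolute constant.

### Kinetic energy

Equation (14) controls only momentum differences, and only logarithmically. We first convert it into a one-particle bound.

**Lemma 2.** *There is an operator $0\le\gamma\le1$ on $L^2(0,\infty)$, with position density at most that of $\Phi$, such that*
$$\operatorname{Tr}\gamma\ge D-C\mathcal E,\qquad\operatorname{Tr}[\min(h^2,b)\gamma]\le k^2D/5+C\mathcal E.$$
*Here $h=-i\partial_x$ acts on functions extended by zero. If $D\le b$, then $\gamma$ can be taken to be the one-particle density matrix of $\Phi$, and $\min(h^2,b)$ can be replaced by $h^2$.*

*Proof.* Equations (12) and (14), with Jensen's inequality, give
$$\hat{\mathbb E}S\le e^{2L/D}-1.\tag{20}$$
Since $\sum h_a^2=b^2S+(\operatorname{Tr}H)^2/D$, this settles the case $D<8$.

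For $8\le D\le b^2$ we have $L\le CD$, and Eq. (12) gives $D^2S^2\le4W^2e^{4W/D}$. The right side is at most $C(1+L)W$ when $W\le4L+1$. Otherwise it is at most $Ce^{3W/4}\le Ce^{-L}(e^W-1)$. Therefore
$$\hat{\mathbb E}S^2\le CL(1+L)/D^2.\tag{21}$$

*Case $8\le D\le b$.* Use $\log(1+z)\ge z-z^2/2$ and $(h_a-h_{a'})^2\le2b^2S$ to get $W\ge DS(1-S)$. By Eqs. (18) and (21), $b^2\hat{\mathbb E}S\le b^2L/D+C$, as required.

For the other cases, let $\theta(h)$ be $h$ clipped to $[-2\sqrt b,2\sqrt b]$. For every center $z$, the same inequality for the logarithm gives
$$(1-8/b)\,\big[\theta(h-z)-\theta(h'-z)\big]^2\le b^2\log\big(1+(h-h')^2/b^2\big).\tag{22}$$

*Case $b<D\le b^2$.* Take $\gamma$ to be the one-particle density matrix of $\Phi$, and put $\theta_a=\theta(h_a)$. Then
$$\sum_a\min(h_a^2,b)\le\sum_a\theta_a^2=\frac1D\sum_{a<a'}(\theta_a-\theta_{a'})^2+\frac1D\Big(\sum_a\theta_a\Big)^2.$$
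By Eq. (22), the first term on the right has mean at most $(1+C/b)b^2L/D$. For the second, use $|\sum\theta_a|\le|\operatorname{Tr}H|+b^{-1/2}\sum h_a^2$. Equation (21) gives $\hat{\mathbb E}(\sum h_a^2)^2\le CD^2$, so the second term has mean at most $CD/b$.

*Case $D>b^2$.* We estimate the center by measuring a few particles. Let $j=\lceil b\rceil\le C\mathcal E$, and condition on the momenta $h_1,\dots,h_{j+1}$ in the antisymmetric wavefunction. The other particles remain in a fermionic state on the half-line. Put $\theta_a=\theta(h_a-h_1)$ and $\bar\theta=j^{-1}\sum_{a=2}^{j+1}\theta_a$. Exchangeability and Eq. (22) give
$$\sum_{a>j+1}\hat{\mathbb E}(\theta_a-\bar\theta)^2=(D-j-1)\,\frac{1+1/j}2\,\hat{\mathbb E}(\theta_2-\theta_3)^2\le\Big(1+\frac Cb\Big)\frac{b^2L}D.$$

Also $\hat{\mathbb E}\bar\theta^2\le\hat{\mathbb E}(\theta_2-\theta_1)^2\le C$, so $|\bar\theta|\le\sqrt b$ with probability at least $1-C/b$. On that event,
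$$(\theta_a-\bar\theta)^2\ge\min\big((h_a-z)^2,b\big),\qquad z=h_1+\bar\theta.$$
Conjugate the conditional one-particle density matrix by $e^{-izx}$, which shifts momenta by $-z$ and preserves positions. Replace it by zero when $|\bar\theta|>\sqrt b$. Its average over the measurement outcomes is the required $\gamma$. ∎

### Counting eigenvalues

Let $\mathcal N(R)=\mathbb E\,\#\{a:\lambda_a\le R\}$.

**Lemma 3.** *For all $R\ge0$,*
$$\mathcal N(R)=D\big[1-(1-R/\ell)_+^{3/2}\big]+O\Big(\mathcal E+\sqrt{\mathcal E\min(R,\ell)}\Big).\tag{23}$$
*If $D\le b$, then also $\mathbb E\sum_{\lambda_a\le2}\lambda_a^{-1}\le C$.*

*Proof.* Let $V_0(x)=k^2(1-x/\ell)$ and $w(h)=bh^2/(b+h^2)\le\min(h^2,b)$. Lemma 2 and $\operatorname{Tr}x\gamma\le D^2+D$ give
$$\operatorname{Tr}(w-V_0)\gamma\le-\tfrac25k^2D+C\mathcal E=-\frac2{3\pi}\int_0^\ell V_0^{3/2}+C\mathcal E.\tag{24}$$
We prove a matching lower bound for $V=V_0+\delta1_{[0,R]}$, where $|\delta|\le1$ and $R\le\ell$. Note that $V<5$.

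For $u\in L^2(0,\infty)$, set $v=b(b+h^2)^{-1}u$ on the whole line. Then $\langle u,wu\rangle=\|v'\|^2+b\|u-v\|^2$. For any number $q<b$,
$$b|u-v|^2-q|u|^2\ge-\frac{bq}{b-q}|v|^2.$$
Since $V\le0$ beyond $\ell$, it follows that for $0\le z\le5$,
$$\langle u,(w-V+z)u\rangle\ge\int_0^\ell\Big(|v'|^2-(V-z+C/b)|v|^2\Big).$$

Impose Neumann conditions on $[0,R]$ and $[R,\ell]$. The potential is linear on each interval. By Sturm's oscillation and separation theorems, the number of negative eigenvalues on each is at most $C$ plus the number of zeros there of the corresponding Airy solution. Hence the number of eigenvalues of $w-V$ below $-z$ is at most
$$\frac1\pi\int_0^\ell(V-z+C/b)_+^{1/2}+C.$$
Integrating over $z\in[0,5]$ and using $0\le\gamma\le1$ gives
$$\operatorname{Tr}(w-V)\gamma\ge-\frac2{3\pi}\int_0^\ell V_+^{3/2}-C\mathcal E.\tag{25}$$

Subtract Eq. (25) from Eq. (24). We have $(V_0+\delta)_+^{3/2}\le V_0^{3/2}+\frac32\delta V_0^{1/2}+C\delta^2V_0^{-1/2}$ and $\int_0^RV_0^{-1/2}\le CR$. Therefore
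$$\delta\Big(\operatorname{Tr}1_{[0,R]}\gamma-\frac1\pi\int_0^R\sqrt{V_0}\Big)\le C\delta^2R+C\mathcal E.$$
Take $\delta=\pm\min(1,\sqrt{\mathcal E/R})$. The integral is the main term of Eq. (23). The mass missing from $\gamma$ and the shift $\omega\le1$ contribute $O(\mathcal E)$. Larger $R$ follows from monotonicity and $\mathcal N\le D$.

Now let $D\le b$, so that Eq. (24) holds with $h^2$ in place of $w$. Halve the kinetic energy on $[0,3]$ and repeat the Neumann argument with $\delta=0$. That interval contributes only $O(1)$ eigenvalues, so the lower bound (25) still holds. Comparison with Eq. (24) shows that the kinetic energy of $\Phi$ in $[0,3]$ is at most $C$.

Fix all positions except $x_a$. Then $\lambda_a=(1-1/D)(x_a-x_*)$ for some $x_*$, and the wavefunction vanishes for $x_a\le x_*$. On its support, $\lambda_a\le2$ implies $x_a\le3$. Hardy's inequality on $[x_*,3]$, summed over $a$, gives $\mathbb E\sum_{\lambda_a\le2}\lambda_a^{-2}\le C$. This implies the last claim. ∎

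## IV. Logarithmic growth of the pair correlation

We now prove Eqs. (3) and (4). First let $b\ge b_0$. The average of the $y_a$ has mean $bp$, so Eq. (15) and Jensen's inequality give $I(bp)\le C/b^2$. Thus $bp=1+O(1/b)$, and $D/\mathcal E$ is within constant factors of $m$. Since $\nu_{D,p}([0,x])=\mathcal N(xD)/D$, Lemma 3 proves Eq. (4).

Put $r=D/b$. Equation (6) and the bound $F_a\le\lambda_a$ become
$$g=(bp)^{-2}\,\mathbb E\sum_a\frac{y_a^2}{\lambda_a},\qquad y_a\le\frac{\lambda_a}r.\tag{26}$$
Call an index bad if $|y_a-1|>b^{-1/2}$. For such an index $I(y_a)\ge c(1+y_a)/b$, so Eqs. (15) and (18) give
$$\mathbb E\sum_{\rm bad}(1+y_a)\le Cr.$$
Since $y_a^2/\lambda_a\le y_a/r$, the bad indices contribute $O(1)$ both to Eq. (26) and to
$$\Sigma=\mathbb E\sum_a\frac1{\max(\lambda_a,r)}=\int_r^\infty\frac{\mathcal N(R)}{R^2}\,dR.$$
Every other index has $\lambda_a\ge(1-b^{-1/2})r$. Consequently
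$$g=\big(1+O(b^{-1/2})\big)\Sigma+O(1).\tag{27}$$

We split the integral for $\Sigma$ into three ranges.

- The range $R\ge D$ contributes at most $1$.
- On $\mathcal E\le R\le D$, Lemma 3 gives $\mathcal N(R)=\frac35R+O(R^2/D+\sqrt{\mathcal ER})$. This range contributes $\frac35\log(D/\mathcal E)+O(1)$.
- The range $r\le R\le\mathcal E$ contributes $O(1)$. If $D>b$, use $\mathcal E\le2r$ and $\mathcal N(\mathcal E)\le C\mathcal E$. If $D\le b$, use $\mathcal E\le2$ and the last claim of Lemma 3.

Hence $\Sigma=\frac35\log m+O(1)$. Since $m\le2b$, Eq. (27) proves Eq. (3).

For $b<b_0$, monotonicity gives $p\ge p(b_0)\ge1/(2b_0)$. Both $m$ and $g\le1/p$ are then bounded, so Eqs. (3) and (4) hold after increasing $C$. ∎

## V. Lower bound at every density

Suppose Eq. (5) fails. Then there is a sequence of pairs $(D,p)$, with $D\ge2$ and $p<1/2$, along which
$$g-1=o\big((1-2p)^2\big).\tag{28}$$
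By Eq. (3), $m$ stays bounded. After passing to a subsequence, one of the following three cases occurs. Constants in this section may depend on the sequence.

### Fixed bond dimension and vanishing density

Here $b\to\infty$ and $bp\to1$, and Eq. (15) gives $y_a\to1$ in probability. By Eq. (20), $\|\nabla\psi\|^2=b^2\hat{\mathbb E}S$ is bounded, so a subsequence of $\psi$ converges in $L^2$ to a unit vector $\psi_*$. Fatou's lemma in Eq. (26) gives
$$\liminf g\ge\int\psi_*^2\operatorname{Tr}\Gamma^{-1}>1,$$
because $\operatorname{Tr}\Gamma^{-1}>1$ on $\Omega_{D^2}$ except at $\Gamma=D\mathbb 1$. This contradicts Eq. (28).

### Fixed bond dimension and positive limiting density

Let $\xi_b(\Gamma)=\mathbb E[A_1^\dagger A_1\mid\Gamma]-p\mathbb 1$. Then Eq. (6) reads $p^2D^2(g-1)=\mathbb E\operatorname{Tr}\Gamma\xi_b^2$. The conditional weight of $A$ is $e^{-b\operatorname{Tr}A_1\Gamma A_1^\dagger}\psi(\Gamma')$.

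Choose a diagonal $\Gamma_*$ of rank $D-1$ with last entry zero. The weight is not identically zero at $\Gamma_*$, since $\frac12(\Gamma_*+U\Gamma_*U^\dagger)>0$ for a suitable $U$. Thus $\xi_b$ extends continuously to a neighborhood of $\Gamma_*$, analytically in $b$.

At $\Gamma_*$ the weight does not depend on the last column of $A$. Given the other columns, that column is uniform on the unit sphere of their $(D+1)$-dimensional orthogonal complement. The projection onto the block $s=1$ has trace $D$, so
$$(D+1)\big((\xi_b)_{DD}+p\big)=D-\sum_{a<D}\big((\xi_b)_{aa}+p\big).$$
Equivalently, $\operatorname{Tr}\xi_b+D(\xi_b)_{DD}=D(1-2p)$ at $\Gamma_*$.

Since $\xi_0=0$ and $p'(0)\ne0$, the ratio $\xi_b/(1-2p)$ is jointly continuous in $(b,\Gamma)$, including at $b=0$. It is nonzero at $\Gamma_*$. It is therefore bounded away from zero on a small open set of positive definite matrices, on which $\psi$ is also bounded below. This gives $g-1\ge c(1-2p)^2$, contradicting Eq. (28).

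### Diverging bond dimension

Now $D\to\infty$ and $p\to p_*>0$. In particular $b<1/p$ is bounded.

*Step 1: exclusion.* Any state of $D$ fermions supported on $x_a\ge0$, $\sum x_a\le2D^2$ satisfies
$$\Pr(|h_1-h_2|\le\epsilon)\le C\sqrt\epsilon.\tag{29}$$
To see this, condition on $h_1$. Let $\gamma$ be the one-particle density matrix of the other particles, and let $\Pi$ project onto momenta within $\epsilon$ of $h_1$. Then
$$\operatorname{Tr}\Pi\gamma\le2\|\Pi1_{[0,R]}\|_{HS}^2+2\operatorname{Tr}1_{(R,\infty)}\gamma\le\frac{2\epsilon R}\pi+\frac{4D^2}R.$$
Taking $R=D/\sqrt\epsilon$ proves Eq. (29).

It follows that $\kappa\ge c$. For $b\le1$ this is immediate from $\kappa=1-bp$. For bounded $b>1$, apply Eq. (29) to the state (19) to get $L\ge\hat{\mathbb E}W\ge cD^2$. By Eq. (16), $L(tD^2)\le L/2$ for a large constant $t$. Convexity then gives $\kappa(t-1)D^2\ge L/2$.

*Step 2: an insertion formula.* Work on the whole positive cone, and put
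$$K=e^{L-\kappa(\operatorname{Tr}\Gamma-D^2)}\,T.$$
Convexity gives $\|K\|=1$. The form of $K$ is Eq. (8) with Gaussian weight $e^{-\sum_s\kappa_s\operatorname{Tr}X_s}$, where $\kappa_0=\kappa$ and $\kappa_1=\kappa+b$. Let $K_s$ be the matrix-valued operator obtained by inserting $X_s$ in this integral. Thus $K_0+K_1=\Gamma K$. Matrices carry the Hilbert–Schmidt norm.

Between Fourier modes $H$ and $H'$, written in their eigenbases, the exponent is
$$-\sum_{s,a,a'}(\kappa_s+ih_a-ih'_{a'})\,|(M_s)_{a'a}|^2.$$
Inserting $X_s$ multiplies the Gaussian integral by the diagonal matrix with entries $\sum_{a'}(\kappa_s+ih_a-ih'_{a'})^{-1}$. Let $\chi_t$ be the Fourier multiplier $\operatorname{Tr}e^{itH}$. We obtain, first on Schwartz functions and then by continuity,
$$K_s=\int_0^\infty e^{-\kappa_st}\,e^{-itH}K\chi_t\,dt,\qquad\|K_s\|\le D^{3/2}/\kappa.\tag{30}$$

*Step 3: removing the weight $\Gamma^{-1}$.* Put $\eta=1-2p+b$. We now let $\Phi$ be a unit superposition of the $\psi_\tau$, with $\tau$ in a narrow interval around $D^2$. Write $\Phi=K\Phi'$, where $\Phi'$ is also such a superposition, and set $G=(F-p\Gamma)\Phi$. By Eqs. (6) and (28) and continuity in $\tau$, the interval can be chosen so that
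$$\|\Phi'\|\le2,\qquad\langle\Phi,(\operatorname{Tr}F)\Phi\rangle=(p_*+o(1))D^2,\qquad\|\Gamma^{-1/2}G\|^2=o(\eta^2D^2).$$

Let $v_t=K\chi_t\Phi'$. Then $\|v_t\|\le2D$ and $\|\Gamma v_t\|\le CD^{5/2}$. Since $F\Phi=K_1\Phi'$, Eq. (30) gives
$$G=\eta\int_0^\infty q(t)\,e^{-\kappa t}e^{-itH}v_t\,dt,\qquad q(t)=\frac{(1-p)e^{-bt}-p}\eta.\tag{31}$$
We have $|q(t)|\le1+t$ and $|q(0)|+|q'(0)|\ge1/2$. Along a subsequence, $b$ converges and $q$ converges to a nonzero real-analytic function, which is affine if $b\to0$.

Multiplication by $\Gamma_{aa'}$ acts in Fourier space as $i\partial/\partial H_{a'a}$. Duhamel's formula therefore gives
$$\widehat{\Gamma e^{-itH}v}=\hat v\int_0^t\operatorname{Tr}(e^{-it'H})\,e^{-i(t-t')H}dt'+\widehat{\Gamma v}\;e^{-itH}.$$
Hence $\|\Gamma e^{-itH}v_t\|\le C(1+t)D^{5/2}$, and so $\|\Gamma G\|\le C\eta D^{5/2}$. Hölder's inequality yields
$$\|G\|^2\le\|\Gamma^{-1/2}G\|^{4/3}\,\|\Gamma G\|^{2/3}=o(\eta^2D^3).\tag{32}$$

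*Step 4: analyticity.* Sample $H$ from $|\hat\Phi|^2$, and let $\sigma$ be its empirical eigenvalue distribution. Define
$$u(t)=\frac{e^{-\kappa t}\,\hat v_t(H)}{D\,\hat\Phi(H)},\qquad f(z)=\int_0^\infty q(t)u(t)e^{-itz}dt,\qquad f_1(z)=\int_0^\infty e^{-bt}u(t)e^{-itz}dt.$$
Equations (30)–(32) give
$$\hat{\mathbb E}|u(t)|^2\le4e^{-2\kappa t},\qquad\hat{\mathbb E}\int|f|^2d\sigma\to0,\qquad\hat{\mathbb E}\int f_1\,d\sigma\to p_*.$$
The variable $\int|f_1|d\sigma$ has bounded second moment, so it exceeds $p_*/2$ with probability bounded below. By Markov's inequality and Eq. (29), we can choose one $H$ for each term of the sequence such that
$$\int_0^\infty e^{ct}|u|^2dt\le C,\qquad\int|f|^2d\sigma\to0,\qquad\int|f_1|\,d\sigma\ge\frac{p_*}2,\qquad\frac1{D^2}\sum_{a\ne a'}|h_a-h_{a'}|^{-1/4}\le C.$$

By Plancherel's theorem, $f_1$ is bounded in the Sobolev space $H^1(\mathbb R)$. It is therefore uniformly bounded, and only boundedly many intervals $[j,j+1]$ contain a point where $|f_1|\ge p_*/4$. One of these intervals must have $\sigma$-mass bounded below. Translate it to $[0,1]$, which multiplies $u(t)$ by a factor of modulus one.

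Pass to a subsequence along which $u$ converges weakly in $L^2(e^{ct}dt)$ and the restriction of $\sigma$ to $[0,1]$ converges weakly. Then $f$ and $f_1$ converge uniformly on $[0,1]$. The limiting measure is nonzero, and the bound on $\sum|h_a-h_{a'}|^{-1/4}$ shows that it has no atoms.

The limiting $f$ vanishes on the support of this measure and is analytic in a strip around the real axis. It therefore vanishes identically. Uniqueness of the Fourier transform gives $qu=0$ in the limit, hence $u=0$ and $f_1=0$. This contradicts $\sup_{[0,1]}|f_1|\ge p_*/4$, and completes the proof of Eq. (5). ∎
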